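# The Cost of Stopping Early in Spline Based Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of indices in a central mean subspace model is often chosen by a forward search. The cross-validation error is minimized over all models with $d=0,1,2,\dots$ indices, and the search ends as soon as this minimum fails to decrease. We determine the exact worst-case rate of convergence of the resulting ridge-stabilized tensor product spline estimator. For smoothness $s$, $p$ predictors and structural dimension $d_0\ge3$, the squared error is of order $n^{-2s/(2s+D^*)}$, where
$$D^*=D+\frac{\lfloor D^2/4\rfloor}{2s},\qquad D=\min\{p,\,2d_0-2\}.$$
Minimizing the same criterion over all $d$ gives the minimax rate, which has $d_0$ in place of $D^*$. The forward search can therefore be slower than regression without any dimension reduction. A polynomial loss occurs under every design in our smoothness class. If the remaining directions are independent of the true indices, the exact rate is given by the same formula with $D=d_0$. We also find the exact rate of a search that looks $L$ steps ahead. When the knots are cross-validated as well, it is minimax optimal precisely for $d_0\le L+1$.

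# Chapter 1. Introduction

A regression function of $p$ predictors with $s$ derivatives can be estimated with squared error of order $n^{-2s/(2s+p)}$, and in general no faster (Stone (1982)). Sufficient dimension reduction offers a way around this. If
$$Y=m(X)+\epsilon,\qquad m(x)=g_0(\beta_0^Tx),\qquad E(\epsilon|X)=0, \tag{1.1}$$
for a $p\times d_0$ matrix $\beta_0$, the optimal rate improves to $n^{-2s/(2s+d_0)}$. The smallest column space for which (1.1) holds is the *central mean subspace* (Cook and Li (2002)), and its dimension is the *structural dimension*. This dimension has to be chosen from the data. Since models with many indices are expensive to fit, it is tempting to try $d=0,1,2,\dots$ in turn and to stop when an extra index no longer helps.

## 1.1 Motivation

Razawy (2022), following Huang and Chiang (2017), carries out this forward search with tensor product B-splines and a leave-one-out criterion computed from the hat matrix. The simulations in that thesis show a curious pattern. For a model with $d_0=3$, normal predictors and $n=100$, the search selects dimension one in 510 of 1000 runs, dimension two in 7, and dimension three in 483. This suggests that the search is stopped by a barrier well before the true dimension, and it leads to our question: *how much of the benefit of dimension reduction can the stopping rule destroy?*

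We answer this for a search that looks $L\ge1$ steps ahead. The usual rule is $L=1$. Write
$$\gamma_j=\frac{2s}{2s+j},\qquad \delta_j=n^{-\gamma_j},$$
so that $\delta_j$ is the minimax rate in dimension $j$. For an integer $D\ge L+2$, let $k=\lfloor (D-L+1)/2\rfloor$ and
$$\rho_n(D)=n^{-\gamma_k\gamma_{D-k}}=n^{-2s/(2s+D^*)},\qquad D^*=D+\frac{k(D-k)}{2s}. \tag{1.2}$$
Under the assumptions of Section 3.1 we prove the following, without logarithmic factors.

1. If $d_0\ge L+2$, the worst-case squared error is of exact order $\rho_n(\bar D)$, where $\bar D=\min\{p,2d_0-L-1\}$ (Theorems 4.1 and 5.1).
2. If $d_0\ge L+2$, the worst-case error is at least of order $\rho_n(d_0)$ under *every* fixed design. This is the exact order when the remaining directions are independent of $\beta_0^TX$ (the same theorems).
3. If $d_0\le L$, the search attains the minimax rate $\delta_{d_0}$. It also does so for $d_0=L+1$, if the knots are cross-validated and the ridge constant is at least 3 (Theorems 4.1 and 4.2).

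| $d_0$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Search over all $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
| Forward search, independent case | 1 | 2 | 3.25 | 4.5 | 5.75 | 7.125 |
| Forward search, general design | 1 | 2 | 4.5 | 7.125 | 10 | 13.125 |

**Table 1.1:** *The dimension that appears in the worst-case rate, for cubic splines ($s=4$), $p=10$ and $L=1$. Regression without dimension reduction has the value 10.*

The subspace is optimized globally in each dimension. The loss is thus caused by the stopping rule alone, and not by a greedy choice of directions.

## 1.2 Overview

Chapter 2 defines the estimator and reviews earlier work. In Chapter 3 we state our assumptions and derive a two-sided bound on the cross-validation criterion that holds for misspecified subspaces. Chapter 4 combines this with a Fourier inequality to obtain the rate of convergence. In Chapter 5 we construct distributions for which that rate is attained.

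# Chapter 2. The Forward Search

This chapter fixes the spline spaces and the stopping rule. Throughout, the integers $s\ge2$, $L\ge1$ and $1\le d_0\le p$ are fixed, and $X$ takes values in the unit ball of $\mathbb R^p$. We write $S(\beta)$ for the column space of $\beta$, $P_S$ for the orthogonal projection onto $S$, and $|\cdot|$ for the Euclidean norm.

## 2.1 Tensor Product B-splines

Fix $R\ge1$. For $1\le d\le p$, let $\mathcal B_d$ be a compact set of $p\times d$ matrices with singular values in $[1/R,R]$ that contains a basis of every $d$-dimensional subspace. Examples are the orthonormal frames, and the row permutations of the matrices $(I_d,C^T)^T$ with $|C_{ij}|\le1$.

For an integer $q\ge1$, take the B-splines of order $s$ (degree $s-1$) with knots $-R+2Ri/q$, $i\in\mathbb Z$. Let $\psi(u)$ be the vector of the $K=(q+s-1)^d\asymp q^d$ tensor products that do not vanish identically on $[-R,R]^d$. On this cube they are non-negative and sum to one. We set
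$$\mathcal G(\beta,q)=\{x\mapsto\psi(\beta^Tx)^Ta:\ a\in\mathbb R^K\}.$$
For $d=0$ we take $\psi=1$, $q=1$ and $S(\beta)=\{0\}$.

We use the standard local quasi-interpolant $Q$ on the infinite knot grid, whose coefficients are integrals against locally supported dual functions (de Boor (1976)). It is linear and reproduces polynomials of degree less than $s$. The coefficients of $Qg$ are bounded by $C\|g\|_\infty$, and
$$|g-Qg|(u)\le Cq^{-s}\sup_{|u'-u|\le C/q}|\nabla^sg(u')|, \tag{2.1}$$
$$\|Qg\|_2\le C\|g\|_2,\qquad \|g-Qg\|_2\le Cq^{-s}\|\nabla^sg\|_2. \tag{2.2}$$
Here $\|\cdot\|_2$ is the $L_2$ norm for Lebesgue measure.

## 2.2 The Estimator

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Let $\mathbf Y=(Y_1,\dots,Y_n)^T$, and let $\Psi$ have rows $\psi(\beta^TX_i)^T$. For a constant $\lambda>0$ define
$$\widehat a=(\Psi^T\Psi+\lambda I)^{-1}\Psi^T\mathbf Y,\qquad \widehat m_{\beta,q}(x)=\psi(\beta^Tx)^T\widehat a.$$
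The hat matrix $H=\Psi(\Psi^T\Psi+\lambda I)^{-1}\Psi^T$ has diagonal entries $h_i$, and the leave-one-out criterion is
$$CV(\beta,q)=\frac1n\sum_{i=1}^n\left(\frac{Y_i-\widehat m_{\beta,q}(X_i)}{1-h_i}\right)^2.$$
Razawy (2022) uses $\lambda=0$, for which the criterion need not be defined when knot cells are nearly empty. The ridge term, which does not grow with $n$, removes this difficulty. Since $|\psi|\le1$, it gives $h_i\le1/(1+\lambda)$. Expanding the ridge objective around its minimizer shows that, for all vectors $y$ and $a$,
$$|(I-H)y|^2+|Hy-\Psi a|^2\le|y-\Psi a|^2+\lambda|a|^2. \tag{2.3}$$

For $d\ge1$ let $q_d=\lceil n^{1/(2s+d)}\rceil$, so that $q_d^{-2s}\asymp q_d^d/n\asymp\delta_d$. The number $q$ ranges over any deterministic set $\mathcal Q_d$ with
$$q_d\in\mathcal Q_d\subset\{q:\ q^d\le n/\log^2n\}.$$
This covers both prescribed and fully cross-validated knots. Let $CV(d)$ be the minimum of $CV(\beta,q)$ over $\mathcal B_d\times\mathcal Q_d$.

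**Definition 2.1** *The forward search with look-ahead $L$ selects the smallest $\widehat d\in\{0,\dots,p\}$ such that*
$$CV(\widehat d)\le CV(j)\quad\text{for all }\widehat d<j\le\min\{\widehat d+L,p\}.$$
*The estimator $\widehat m$ is a fit $\widehat m_{\beta,q}$ that attains $CV(\widehat d)$.*

Every $d<\widehat d$ is strictly beaten by some $j\le d+L$. The minimum of $CV$ over $\{0,\dots,\min\{\widehat d+L,p\}\}$ is therefore not attained below $\widehat d$, and so
$$CV(\widehat d)\le CV(j)\quad\text{for all }0\le j\le\min\{\widehat d+L,p\}. \tag{2.4}$$
In particular $L=p$ gives the search over all dimensions.

## 2.3 A Review of the Literature

Consistency of cross-validation for the structural dimension was studied by Xia et al. (2002), Huang and Chiang (2017), Huang and Yang (2020) and Razawy (2022). These results concern a fixed distribution. Optimal and near-optimal uniform rates for index models have been obtained by aggregation and by penalized model selection (Gaïffas and Lecué (2007), Baraud and Birgé (2014)). Those procedures compare all candidates. We know of no earlier uniform rate for the forward search over the structural dimension.

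Section 3.4.1 of Razawy (2022) motivates the forward search by convexity of the limiting criterion in $d$. For the conditional mean, convexity fails in simple cases. If $X$ is uniform on the unit disc and $m(x)=|x|^2$, the smallest squared approximation errors with zero, one and two indices are $1/12$, $1/18$ and $0$.

Rules that stop at the first increase of a criterion have been analysed in other problems. Wieczorek and Lei (2022) give conditions for selection consistency in linear regression. Ohn et al. (2026) show that such a rule reaches a near-optimal model, which is the optimal one when the risk curve is U-shaped.

Two ingredients of our proofs have classical sources. The treatment of leave-one-out as a smoother with zero diagonal follows Li (1987). Lemma 4.1 adapts the Sobolev stability estimate for the Radon transform (Natterer (1986)) to planes that contain a given subspace. The difficulty of approximating oscillating functions through projections was studied by Donoho and Johnstone (1989).

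# Chapter 3. Empirical Processes and Cross-Validation

The search compares misspecified models whose errors are much larger than the difference between them. In this chapter we bound the criterion accurately enough to see that difference.

## 3.1 Model Assumptions

Let $\mathcal P$ be the class of distributions (1.1), with $S_0=S(\beta_0)$ of dimension $d_0$, that satisfy the following conditions. The constant $A$ is fixed and sufficiently large in terms of $p$ and $s$.

**Assumption 1** *The function $m$ is in $C^s(\mathbb R^p)$, and $|\nabla^im|\le A$ for $0\le i\le s$.*

**Assumption 2** *The vector $X$ has a density $f\in C^s(\mathbb R^p)$ supported in the unit ball, and $|\nabla^if|\le Af^{1-i/(2s)}$ for $1\le i\le s$.*

**Assumption 3** *Almost surely, $E(\epsilon^2|X)\ge1/A$ and $E(e^{\epsilon^2/A}|X)\le2$.*

Assumption 2 asks that the density vanishes smoothly. With a suitable $A$ it holds for $f\propto(1-|x|^2)_+^{2s}$, and more generally when $f$ is proportional to $\varphi_+^{2s}$ for a smooth $\varphi$. We do not require $S_0$ to be minimal, although it is minimal in our lower bounds. Some results use the following additional condition, which is vacuous if $p=d_0$.

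**Condition (I)** *There is a matrix $\beta_1$ such that $(\beta_0,\beta_1)$ is invertible and $\beta_1^TX$ is independent of $\beta_0^TX$.*

We measure the error where the design density is bounded below. Fix $\tau>0$ smaller than the reciprocal of the volume of the unit ball, and let
$$\|\phi\|_\tau^2=E\big[\phi(X)^2\,1\{f(X)\ge\tau\}\big].$$

Positive constants $c,C$ may change from line to line. They depend on $p,s,L,A,R,\lambda,\tau$, but not on $n$ or on $P\in\mathcal P$.

By Assumption 2, $f^{1/(2s)}$ is Lipschitz. Hence $f\le C$, the set $\{f\ge\tau\}$ contains a ball of radius $c$, and $f\ge\tau/2$ within distance $c$ of that set. If $\beta$ is in $\mathcal B_d$ or is orthonormal, the density $f_\beta$ of $\beta^TX$ therefore satisfies
$$f_\beta\le C,\qquad f_\beta\ge c\ \text{ within distance } c \text{ of }\beta^T\{f\ge\tau\}. \tag{3.1}$$

## 3.2 Notation and Concentration Inequalities

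Let $\mathbb P_n$ be the empirical measure. We write $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L_2(P)$ and $L_2(\mathbb P_n)$, $f_S$ for the density of $P_SX$ on $S$, and
$$m_S(X)=E(Y|P_SX),\qquad \mathbb M_n(\phi)=\mathbb P_n(Y-\phi(X))^2,\qquad \ell_n=\frac{\log n}{n}.$$

We use four standard inequalities. Each holds with probability at least $1-Ce^{-t}$ for $t\ge1$. See Rudelson and Vershynin (2013) for the second, and Boucheron et al. (2013) for the others.

- *Bernstein.* If $E|W|^l\le l!\,vb^{l-2}$ for all $l\ge2$, then $|(\mathbb P_n-P)W|\le C(\sqrt{vt/n}+bt/n)$.
- *Hanson–Wright.* If $\zeta$ has independent, centered, uniformly sub-Gaussian coordinates, then
$$|\zeta^TM\zeta-E\zeta^TM\zeta|\le C(\|M\|_F\sqrt t+\|M\|_{op}t).$$
For positive semi-definite $M$ this gives $\zeta^TM\zeta\le C(\operatorname{tr}M+t\|M\|_{op})$. We also have $|b^T\zeta|\le C|b|\sqrt t$ for a fixed vector $b$.
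- *Talagrand.* For a separable class of centered functions bounded by $b$, with variances at most $v$, the supremum $Z$ of $|\mathbb P_nh|$ satisfies $Z\le2EZ+C(\sqrt{vt/n}+bt/n)$.
- *Vapnik–Chervonenkis.* Over a class of sets of VC dimension at most $K$, $\sup|\mathbb P_n-P|\le C\sqrt{(K+t)/n}$.

A bound holds *with high probability* if, for every $a>0$, its constants can be chosen so that it fails with probability at most $n^{-a}$ for all large $n$, uniformly over $\mathcal P$. Polynomially many such bounds then hold simultaneously with high probability.

This suffices to handle the minimization over $\beta$. The function $\psi$ is $Cq$-Lipschitz, while $\|(\Psi^T\Psi+\lambda I)^{-1}\|_{op}$ and $(1-h_i)^{-1}$ are bounded. On the high probability event $\max_i|Y_i|\le n$, both $CV(\beta,q)$ and $\widehat m_{\beta,q}$ are thus $n^C$-Lipschitz in $\beta$. There are therefore deterministic *nets* $\mathcal N_d\subset\mathcal B_d$ of polynomial size, not depending on $P$, with the following property. On this event, every $\beta\in\mathcal B_d$ has a neighbour $\beta'\in\mathcal N_d$ such that
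$$|CV(\beta,q)-CV(\beta',q)|+\sup_{|x|\le1}|\widehat m_{\beta,q}(x)-\widehat m_{\beta',q}(x)|\le\frac1n\quad\text{for all }q\in\mathcal Q_d. \tag{3.2}$$

**Lemma 3.1** *Let $\phi,\phi'$ be deterministic functions bounded by a constant. With high probability,*
$$\Big|\mathbb M_n(\phi)-\mathbb M_n(\phi')-\big(\|m-\phi\|^2-\|m-\phi'\|^2\big)\Big|\le\tfrac14\|\phi-\phi'\|^2+C\ell_n,$$
$$\big|\|\phi\|_n^2-\|\phi\|^2\big|\le\tfrac12\|\phi\|^2+C\ell_n.$$

*Proof.* Apply Bernstein's inequality with $t=C\log n$ to $(\phi'-\phi)(2Y-\phi-\phi')$ and to $\phi^2$. We can take $b=C$, and $v=C\|\phi-\phi'\|^2$ and $v=C\|\phi\|^2$ respectively. □

## 3.3 Two Lemmas on Splines

In the rest of this chapter, $\beta\in\mathcal B_d$ and $q\in\mathcal Q_d$ are deterministic. We write $S=S(\beta)$ and $m_S(x)=g(\beta^Tx)$, with $g=0$ where $f_\beta=0$.

**Lemma 3.2** *There is a $\phi\in\mathcal G(\beta,q)$ with coefficients bounded by $C$ and $\|\phi-m_S\|^2\le Cq^{-2s}$.*

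*Proof.* The case $d=0$ is trivial. For $d\ge1$, the functions $f_\beta$ and $gf_\beta$ are, up to a constant Jacobian, the integrals of $f$ and $mf$ over the fibres of $x\mapsto\beta^Tx$. These fibres meet the unit ball in sets of bounded volume. Assumptions 1 and 2 and Hölder's inequality give
$$|\nabla^if_\beta|+|\nabla^i(gf_\beta)|\le Cf_\beta^{1-i/(2s)},\qquad 0\le i\le s.$$
By Leibniz' rule and induction, $|\nabla^ig|\le Cf_\beta^{-i/(2s)}$ on $\{f_\beta>0\}$. Moreover $f_\beta^{1/(2s)}$ is Lipschitz.

Let $C_1$ be a large constant. If $f_\beta(u)\ge C_1q^{-2s}$, then $f_\beta\ge cf_\beta(u)$ on the ball in (2.1), and so $(g-Qg)^2(u)f_\beta(u)\le Cq^{-2s}$. If $f_\beta(u)<C_1q^{-2s}$, the same bound holds because $g$ and $Qg$ are bounded. Integrating over $u$ proves the claim for $\phi(x)=Qg(\beta^Tx)$. □

**Lemma 3.3** *With high probability, all $\phi\in\mathcal G(\beta,q)$ satisfy*
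$$\|\phi-m_S\|_\tau^2\le C\big(\|\phi-m_S\|_n^2+q^d/n+\ell_n\big).$$

*Proof.* Again we may take $d\ge1$. We identify functions of $u$ with functions of $x$ through $u=\beta^Tx$. Divide each knot cell into a fixed number of congruent cubes. By (3.1), this number can be chosen so that $c\le f_\beta\le C$ on every cube that meets $\beta^T\{f\ge\tau\}$. Let $\Omega$ be the union of these cubes.

Let $\mathcal V$ consist of the functions that vanish outside $\Omega$ and are polynomials of coordinate degree less than $s$ on each cube. By equivalence of norms on polynomials, $\mathcal V$ has an $L_2(P)$-orthonormal basis $(e_l)$, each element supported on one cube, with $\sum_le_l^2\le Cq^d$. For the same reason, the projection $\bar g$ of $g1_\Omega$ onto $\mathcal V$ is bounded by $C$. Put $w=g1_\Omega-\bar g$.

The empirical Gram matrix of $(e_l)$ is block diagonal with blocks of bounded size. By Bernstein's inequality, its entries differ from those of the identity by at most $C\sqrt{q^d\ell_n}=o(1)$. Thus $\|v\|_n^2\ge\frac12\|v\|^2$ on $\mathcal V$, with high probability.

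Next let $Z=\sup\{|\mathbb P_nvw|:v\in\mathcal V,\ \|v\|\le1\}$. These functions $vw$ are centered, have bounded variance and are bounded by $Cq^{d/2}$. Also $EZ^2\le Cq^d/n$. Talagrand's inequality gives $Z^2\le C(q^d/n+\ell_n)$. Applying Lemma 3.1 to $w$, we obtain for all $v\in\mathcal V$
$$\|v-w\|_n^2\ge\tfrac12\|v\|^2+\tfrac12\|w\|^2-2Z\|v\|-C\ell_n\ge\tfrac14\|v-w\|^2-4Z^2-C\ell_n.$$
Take $v=\phi1_\Omega-\bar g$, so that $v-w=(\phi-g)1_\Omega$. □

## 3.4 Bounds on the Criterion

**Theorem 3.1** *With high probability,*
$$c\Big(\|\widehat m_{\beta,q}-m_S\|_n^2+\frac{q^d}n\Big)-C\ell_n\ \le\ CV(\beta,q)-\mathbb M_n(m_S)\ \le\ C\Big(q^{-2s}+\frac{q^d}n+\ell_n\Big).$$

*Proof.* Write $\mathbf Y=\mathbf g+\zeta$, where $\mathbf g_i=m_S(X_i)$. Conditionally on $\beta^TX_1,\dots,\beta^TX_n$, the matrix $H$ is fixed, and the $\zeta_i$ are independent, centered and uniformly sub-Gaussian, with variances in $[1/A,C]$. The misspecification has thus become part of the noise.

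Let $\Gamma=\operatorname{diag}((1-h_i)^{-1})$, $G=I-\Gamma(I-H)$ and $b=(I-G)\mathbf g$. The matrix $G$ has zero diagonal, and off-diagonal entries $H_{il}/(1-h_i)$. Hence $\|G\|_{op}\le C$ and $\|G\|_F^2\le CK$. We have
$$n\big(CV(\beta,q)-\mathbb M_n(m_S)\big)=|b|^2+2b^T(I-G)\zeta+\zeta^T(G^TG-2G)\zeta.$$
Because the diagonal of $G$ vanishes, the conditional mean of the last term is of exact order $\|G\|_F^2$. By the Hanson–Wright bounds, the two random terms deviate from their means by at most $C(|b|+\|G\|_F)\sqrt{\log n}+C\log n$. Consequently, with high probability,
$$c(|b|^2+\|G\|_F^2)-C\log n\le n\big(CV(\beta,q)-\mathbb M_n(m_S)\big)\le C(|b|^2+K+\log n). \tag{3.3}$$

Note that $|b|\asymp|(I-H)\mathbf g|$. Apply (2.3) to $y=\mathbf g$ and the spline of Lemma 3.2, and then use Lemma 3.1. This gives $|b|^2\le C(nq^{-2s}+K+\log n)$, which proves the upper bound.

For the lower bound, the Hanson–Wright inequality gives
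$$n\|\widehat m_{\beta,q}-m_S\|_n^2\le2|(I-H)\mathbf g|^2+2|H\zeta|^2\le C(|b|^2+K+\log n).$$
In view of (3.3), it remains to show that $\|G\|_F^2\ge cq^d-C$. This is trivial for $d=0$.

For $d\ge1$, (3.1) gives a ball of radius $c$ on which $f_\beta\ge c$. It contains the supports of at least $cq^d-C$ basis functions whose supports are pairwise disjoint. The corresponding columns $v_l$ of $\Psi$ are orthogonal. Lemma 3.1 gives
$$|v_l|^2\ge cnq^{-d}-C\log n\ge c\log^2n.$$
On the other hand, (2.3) gives $|(I-H)v_l|^2\le\lambda$, and so $|(I-G)v_l|\le C$. Thus $|Gv_l|\ge|v_l|/2$ for large $n$, and each of these columns contributes at least $1/4$ to $\|G\|_F^2$. □

Applying the upper bound to a basis of a deterministic subspace $T$ of dimension $j\ge1$, with $q=q_j$, we find that with high probability
$$CV(j)\le\mathbb M_n(m_T)+C\delta_j. \tag{3.4}$$

# Chapter 4. Rate of Convergence

By (3.4), the price of moving to dimension $j$ is at most of order $\delta_j$. In this chapter we determine how much error can remain when no $j$-dimensional subspace is worth that price.

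## 4.1 The Gain from Additional Indices

**Lemma 4.1** *Let $S$ be a subspace, let $V=S+S_0$, and suppose $\dim S<j<v=\dim V$. There is a subspace $T$ of dimension $j$ with $S\subset T\subset V$ and*
$$\|m-m_S\|_\tau^2\le C\|m_T-m_S\|^{2\gamma_{v-j}}.$$

*Proof.* Write $V=S\oplus N$ as an orthogonal sum, and put $\kappa=v-j$. Consider $F=(m-m_S)f_V$ as a function on $V$, with Fourier transform $\widehat F(\xi,\eta)$, where $\xi\in S$ and $\eta\in N$. The function $m_S$ is bounded and constant along $N$. Hence $F$ has bounded support and $s$ bounded derivatives along $N$, so that
$$\int|\eta|^{2s}|\widehat F|^2\le C. \tag{4.1}$$

Let $\Theta\subset N$ have dimension $j-\dim S$, and put $T=S\oplus\Theta$. Integrating $F$ over the directions in $V$ orthogonal to $T$ gives $(m_T-m_S)f_T$. The Fourier transform of this function is the restriction of $\widehat F$ to $T$. Since $f_T\le C$, Plancherel's theorem gives
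$$\int_S\int_\Theta|\widehat F|^2\le C\|m_T-m_S\|^2.$$
By polar coordinates, the average of the left side over uniformly distributed $\Theta$ is a positive constant times $\int_V|\eta|^{-\kappa}|\widehat F|^2$. Choose $\Theta$ for which the left side is at least its average. Hölder's inequality and (4.1) yield
$$\int|\widehat F|^2\le\Big(\int|\eta|^{-\kappa}|\widehat F|^2\Big)^{\gamma_\kappa}\Big(\int|\eta|^{2s}|\widehat F|^2\Big)^{1-\gamma_\kappa}\le C\|m_T-m_S\|^{2\gamma_\kappa}.$$
Finally, $\int F^2=E[(m-m_S)^2f_V(P_VX)]\ge c\|m-m_S\|_\tau^2$ by (3.1). □

## 4.2 The Upper Bound

**Theorem 4.1** *For all large $n$ and all $P\in\mathcal P$, the following hold with probability at least $1-1/n$.*

1. *If $\widehat d\ge d_0-L$, then $\|\widehat m-m\|_\tau^2\le C\delta_{d_0}$. In particular this bound holds whenever $d_0\le L$.*
2. *If $d_0\ge L+2$, then $\|\widehat m-m\|_\tau^2\le C\rho_n(\bar D)$, where $\bar D=\min\{p,2d_0-L-1\}$.*
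3. *If $d_0\ge L+2$ and Condition (I) holds, then $\|\widehat m-m\|_\tau^2\le C\rho_n(d_0)$.*

*Proof.* Below we attach to each net subspace $S$ a bounded number of subspaces $T$. They depend on $S$ and $P$ but not on the data, and they satisfy
$$\|m-m_S\|^2-\|m-m_T\|^2=\|m_T-m_S\|^2. \tag{4.2}$$
We work on the event where the bounds of Chapter 3 hold for all net points, all admissible $q$ and all these $T$.

Let $d=\widehat d$. By (3.2), we may replace the selected matrix by a net point $\beta$, at a cost of $1/n$ in the criterion and in the fit. Let $S=S(\beta)$, and let $q$ be the selected number of knot intervals. Suppose that $T$ satisfies (4.2) and has dimension $j$, where $1\le j\le d+L$. By (2.4), (3.4) and Theorem 3.1,
$$\mathbb M_n(m_S)-\mathbb M_n(m_T)+c\big(\|\widehat m_{\beta,q}-m_S\|_n^2+q^d/n\big)\le C\delta_j.$$
By (4.2) and Lemma 3.1, the first difference is at least $\frac34\|m_T-m_S\|^2-C\ell_n$. Lemma 3.3 now gives
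$$\|m_T-m_S\|^2+\|\widehat m-m_S\|_\tau^2\le C\delta_j. \tag{4.3}$$

*Part 1.* If $d\ge d_0-L$, take $T=S_0$. Then $m_T=m$, and (4.3) is the required bound.

*Part 2.* We have $\delta_{d_0}\le\rho_n(D)$ for every $D\ge d_0$, so we may assume $d\le d_0-L-1$. Put $D=\bar D$. Then
$$\dim(S+S_0)\le\min\{p,d+d_0\}\le D.$$
For $d<j\le d+L$, take $T$ from Lemma 4.1. It contains $S$, so (4.2) holds. The lemma and (4.3) give
$$\|\widehat m-m\|_\tau^2\le Cn^{-\gamma_j\gamma_{D-j}}. \tag{4.4}$$
The exponent
$$\gamma_j\gamma_{D-j}=\frac{4s^2}{4s^2+2sD+j(D-j)} \tag{4.5}$$
is a decreasing function of $\min\{j,D-j\}$. The integers $d+1$ and $D-d-L$ sum to $D-L+1$, so one of them is at most $k$, and $k\le D/2$. Taking $j=d+1$ or $j=d+L$ accordingly bounds (4.4) by $C\rho_n(D)$.

*Part 3.* Again assume $d\le d_0-L-1$. Project $S$ onto $S_0$ along $S(\beta_1)$, and enlarge the image to a $d$-dimensional subspace $S'\subset S_0$. Then $P_SX$ is a function of $(P_{S'}X,\beta_1^TX)$. Apply Lemma 4.1 to $S'$ to obtain $T$ with $S'\subset T\subset S_0$.

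By Condition (I), $m_{S'}$ and $m_T$ do not change if we also condition on $\beta_1^TX$. Hence $m_S,m_{S'},m_T,m$ is a martingale. This gives (4.2), and also
$$\|m_T-m_S\|^2=\|m_T-m_{S'}\|^2+\|m_{S'}-m_S\|^2.$$
By (4.3), both terms on the right are at most $C\delta_j$. Lemma 4.1 and the triangle inequality give (4.4) with $D=d_0$, and we conclude as in Part 2. □

## 4.3 The Borderline Case

If $d_0=L+1$, the only outcome not covered by the first part of Theorem 4.1 is $\widehat d=0$. This outcome is harmless, provided the single-index fit may use few knots.

**Theorem 4.2** *Suppose that $d_0=L+1$, $\lambda\ge3$ and $q_{d_0}\in\mathcal Q_1$. For all large $n$ and all $P\in\mathcal P$, we have $\|\widehat m-m\|_\tau^2\le C\delta_{d_0}$ with probability at least $1-1/n$.*

*Proof.* Put $q=q_{d_0}$. We first show that, for $\beta\in\mathcal B_1$ and a deterministic $\phi\in\mathcal G(\beta,q)$ with bounded coefficients $a$, with high probability
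$$CV(\beta,q)\le\mathbb M_n(\phi)+Cq/n. \tag{4.6}$$
Let $e=(I-H)\mathbf Y$, $w=\mathbf Y-\Psi a$ and $t_i=(1-h_i)^{-2}-1$. Since $h_i\le1/4$, we have $t_i\le28h_i/9\le7/9$. Completing the square gives
$$t_ie_i^2\le(e_i-w_i)^2+\frac{t_i}{1-t_i}w_i^2\le(e_i-w_i)^2+14h_iw_i^2.$$
With (2.3), this yields $nCV(\beta,q)\le|w|^2+\lambda|a|^2+14\sum_ih_iw_i^2$. Here $w_i^2\le2\epsilon_i^2+C$ and $\sum_ih_i\le K$. The Hanson–Wright inequality, conditionally on the $X_i$, bounds the last sum by $C(q+\log n)$. This proves (4.6).

Let $\bar m=Em(X)$, and let $F=(m-\bar m)f_{S_0}$ on $S_0$. For a unit vector $\theta\in S_0$, let $F_\theta(u)$ be the integral of $F$ over $\{\theta^Tx=u\}$. Let $Q$ be the quasi-interpolant for a basis $\beta\in\mathcal B_1$ of $\mathbb R\theta$, written in the variable $\theta^Tx$.

Split $F_\theta=F_\theta^{\rm lo}+F_\theta^{\rm hi}$ into frequencies below and above $\omega=c_1q$. For small $c_1$, (2.2) gives
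$$\|F_\theta-QF_\theta\|_2^2\le\tfrac12\|F_\theta^{\rm lo}\|_2^2+C_1\|F_\theta^{\rm hi}\|_2^2.$$
Therefore
$$2\int F_\theta\,QF_\theta\ge\|QF_\theta\|_2^2+\Lambda(\theta),\qquad \Lambda(\theta)=\tfrac12\|F_\theta^{\rm lo}\|_2^2-C_1\|F_\theta^{\rm hi}\|_2^2.$$
We have $\widehat F_\theta(t)=\widehat F(t\theta)$ and $\int|\xi|^{2s}|\widehat F|^2\le C$. Averaging $\Lambda$ over $\theta$ introduces the weight $|\xi|^{1-d_0}$. This weight is at least $\omega^{1-d_0}$ at low frequencies and at most $\omega^{1-d_0}$ at high frequencies. We can thus fix $\theta$ with
$$\Lambda(\theta)\ge c\,\omega^{1-d_0}\big(\|F\|_2^2-C\omega^{-2s}\big). \tag{4.7}$$

Let $\phi(x)=\bar m+c_2QF_\theta(\theta^Tx)$, which has bounded coefficients. Since $\|\phi-\bar m\|^2\le Cc_2^2\|QF_\theta\|_2^2$, a small constant $c_2$ gives
$$\|m-\bar m\|^2-\|m-\phi\|^2=2c_2\int F_\theta\,QF_\theta-\|\phi-\bar m\|^2\ge c_2\Lambda(\theta)+\|\phi-\bar m\|^2.$$
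If $\widehat d=0$, Theorem 3.1 and (4.6) give
$$\mathbb M_n(\bar m)-C\ell_n\le CV(0)\le CV(1)\le\mathbb M_n(\phi)+Cq/n.$$
By Lemma 3.1 this forces $\Lambda(\theta)\le Cq/n$. Then (4.7) and (3.1) imply
$$\|m-\bar m\|_\tau^2\le C\|F\|_2^2\le C(q^{d_0}/n+q^{-2s})\le C\delta_{d_0}.$$
The constant fit $\sum_iY_i/(n+\lambda)$ is within $C\sqrt{\ell_n}$ of $\bar m$ with high probability, which completes the proof. □

# Chapter 5. Sharpness of the Rate

In this chapter we construct regression functions $m=m_1+r$ that stop the search early. The *decoy* $m_1$ needs few indices but many knots, so that it is expensive to fit in a higher dimension. The *hidden component* $r$ depends on all $d_0$ indices and is almost invisible in the subspaces that the search would try next.

## 5.1 Setup and Notation

Assume $d_0\ge L+2$, and fix $D\in\{d_0,\bar D\}$. With $k$ as in (1.2), put
$$d=D-L-k=\Big\lceil\frac{D-L-1}2\Big\rceil,\qquad J=\{d+1,\dots,d+L\},\qquad \omega=\rho_n(D)^{-1/(2s)}.$$
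From $L+2\le D\le2d_0-L-1$ we obtain
$$d\ge1,\qquad d+L\le d_0-1,\qquad D-d_0\le d. \tag{5.1}$$
Every $j\in J$ has $\min\{j,D-j\}\ge k$. By (4.5), $\gamma_j\gamma_{D-j}\le\gamma_k\gamma_{D-k}$, which is equivalent to
$$\omega^{-2s-(D-j)}\le\delta_j. \tag{5.2}$$

Fix any $d_0$-dimensional subspace $S_0$. Choose orthonormal coordinates
$$x=(z,w,y)\in\mathbb R^{d_0}\times\mathbb R^{D-d_0}\times\mathbb R^{p-D}$$
in which $S_0$ is the $z$-space. We call a subspace $T$ of dimension $j\in J$ *transversal* if $T^\perp$ contains a subspace of dimension $D-j$ on which $|z|\ge|x|/2$.

## 5.2 The Decoy

**Lemma 5.1** *There are a density $f$ satisfying Assumption 2, and a function $m_1$ of $z$ with $|\nabla^im_1|\le A/2$ for $0\le i\le s$, with the following properties. If $D=d_0$, the density may be prescribed arbitrarily subject to Assumption 2.*

1. *For some subspace $S$ of dimension $d$, $m_1(X)$ is almost surely a function of $P_SX$.*
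2. *On some ball $O$ of radius $c$ we have $f\ge\tau$ and $m_1=0$.*
3. *If $\dim T\in J$ and $T$ is not transversal, then $\|m_1-\phi\|\ge c$ for every function $\phi$ of $P_Tx$.*
4. *Let $j\in J$, $\beta\in\mathcal B_j$ and $q\in\mathcal Q_j$. With high probability, all $\phi\in\mathcal G(\beta,q)$ satisfy $\|\phi-m_1\|_n^2+q^j/n\ge c\delta_j$.*

*Proof.* We give the two constructions, and then prove property 4 for both.

**The case $D=d_0$.** Inside $\{f\ge\tau\}$, choose a ball $O$ and cubes $W_j$, $j\in J$, all of size $c$, whose projections on the $z_1$-axis are at distance at least $c$ from each other. Choose smooth cutoffs $\varphi_j(z_1)$ with disjoint supports and bounded derivatives, equal to one on $W_j$ and zero on $O$. For a small constant $\alpha>0$, set
$$m_1=\alpha\sum_{j\in J}q_j^{-s}\cos(q_jz_1)\varphi_j(z_1).$$
Properties 1 and 2 hold, with $S$ any $d$-dimensional subspace containing the $z_1$-axis. Property 3 is vacuous, because $\dim(T^\perp\cap S_0)\ge d_0-j$ makes every $T$ transversal.

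**The case $D>d_0$.** Let $\nu=1/(6d_0)$, and consider the sets
$$F_0=\{0\},\qquad F_1=\{|z|=\nu,\ w=0,\ y=0\},\qquad F_2=\{|z|=|w|=\nu,\ y=0\}.$$
For $i=0,1,2$, let $\varphi_i:\mathbb R^p\to[0,1]$ be smooth, equal to one within distance $\nu/8$ of $F_i$ and zero beyond distance $\nu/4$. For $i\in\{0,1\}\cup J$, let $x^i$ have coordinates $z_1=w_1=4i\nu$ and all other coordinates zero. Note that $J\subset\{2,\dots,d_0-1\}$. Let $f(x)$ be proportional to
$$\begin{aligned}&\varphi_0(x)^{2s}+\varphi_0(x-x^1)^{2s}+\varphi_2(x-x^1)^{2s}\\&\quad+\sum_{j\in J}q_j^{-2s}\Big[(\cos q_jw_1)_+^{2s}\,\varphi_0(x-x^j)^{2s}+(-\cos q_jw_1)_+^{2s}\,\varphi_1(x-x^j)^{2s}\Big].\end{aligned}$$
The terms have disjoint supports in the unit ball and are at most one. The normalizing integral therefore lies between $c$ and the volume of that ball.

Each term has the form $u_+^{2s}$, where $|\nabla^lu|\le CN^{l-1}$ for $0\le l\le s$, with $N=1$ or $N=q_j$. The chain rule and $u_+\le C/N$ give
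$$|\nabla^iu_+^{2s}|\le C\sum_{l=1}^iu_+^{2s-l}N^{i-l}\le Cu_+^{2s-i}.$$
Thus Assumption 2 holds when $A$ is large enough in terms of $p$ and $s$.

Let $z^i$ and $w^i$ be the $z$- and $w$-components of $x^i$. For a small $\alpha>0$, choose a fixed smooth function $m_1(z)$ that vanishes for $|z|\le\nu/4$ and, for $i\in\{1\}\cup J$, satisfies
$$m_1=\alpha\ \text{ if }|z-z^i|\le\nu/4,\qquad m_1=-\alpha\ \text{ if }3\nu/4\le|z-z^i|\le5\nu/4.$$
Property 2 holds for the ball of radius $\nu/8$ around the origin.

On $\{f>0\}$, the coordinate $w$ determines to which centre $x^i$ a point belongs. Near $x^1$, the sign of $m_1$ is determined by $|w-w^1|$. Near $x^j$, $j\in J$, it is the sign of $\cos q_jw_1$. Hence $m_1$ is almost surely a function of $w$, and property 1 follows from (5.1).

For property 3, let $\dim T=j\in J$. The space $N=T^\perp\cap\{y=0\}$ has dimension at least $D-j$. Since $j<d_0$, it contains a non-zero vector with $w=0$. If $T$ is not transversal, it also contains a vector with $|w|>|z|$. The form $|z|^2-|w|^2$ then takes both signs on $N$, so $N$ contains some $v\in F_2$.

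Now $m_1=\alpha$ on the ball of radius $\nu/8$ around $x^1$, and $m_1=-\alpha$ on its translate by $v$. We have $f\ge c$ on both balls, and a function of $P_Tx$ is invariant under this translation. Property 3 follows.

**Property 4.** Let $c_0$ be a small constant. If $q>c_0q_j$, then $q^j/n\ge c\delta_j$ and there is nothing to prove. Suppose that $q\le c_0q_j$, and make the following choices.

- If $D=d_0$, let $W=W_j$, $x_*=z_1$, $v=0$, $t=\alpha q_j^{-s}/2$ and $\mu=1$.
- If $D>d_0$, let $W$ be a cube of side $c$ within distance $\nu/8$ of $x^j$. Let $x_*=w_1$, $t=\alpha$ and $\mu=q_j^{-2s}$. Choose $v\in F_1$ with $\beta^Tv=0$, which is possible since $j<d_0$.

We take all cubes parallel to the coordinate axes. Define
$$E_+=W\cap\{\cos q_jx_*\ge\tfrac12\},\qquad E_-=(W+v)\cap\{\cos q_jx_*\le-\tfrac12\},\qquad E=E_+\cup E_-.$$
In both cases $\pm m_1\ge t$ on $E_\pm$, and $f\asymp\mu$ on $E$. Moreover $P(E)\asymp\mu$, $t^2\mu\asymp\delta_j$ and $n\mu\ge cq_j^j$. Let
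$$\mathcal E_\phi=(E_+\cap\{\phi\le0\})\cup(E_-\cap\{\phi>0\}),$$
so that $\|\phi-m_1\|_n^2\ge t^2\,\mathbb P_n(\mathcal E_\phi)$.

On a segment crossing $W$ parallel to the $x_*$-axis, $\phi$ has at most $Cq$ polynomial pieces of bounded degree. The segment contains at least $cq_j$ full periods of $\cos q_jx_*$. If $c_0$ is small, the indicator $1\{\phi>0\}$ is constant on at least half of these periods. Both $\phi$ and $x_*$ are invariant under translation by $v$. Each such period therefore contributes a third of its length to $\mathcal E_\phi$, either in $W$ or in $W+v$. By Fubini's theorem,
$$P(\mathcal E_\phi\,|\,E)\ge c_3,$$
where $c_3>0$ does not change when $c_0$ is decreased.

The sets $\{\phi>0\}$ have VC dimension at most $K$, and hence so do the sets $\mathcal E_\phi$. With high probability, the number $n_E$ of observations in $E$ is at least $cn\mu\ge cq_j^j$. Condition on which observations fall in $E$. The Vapnik–Chervonenkis inequality bounds the uniform deviation of their empirical measure by
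$$C\sqrt{(K+\log n)/n_E}\le Cc_0^{j/2}+o(1)\le c_3/2,$$
once $c_0$ is small enough. Hence $\mathbb P_n(\mathcal E_\phi)\ge c\mu$ for all $\phi$, and $\|\phi-m_1\|_n^2\ge ct^2\mu\ge c\delta_j$. □

## 5.3 The Hidden Component

Let the ball $O$ have radius $4\varrho$ and centre $x^\circ$, with $z$-component $z^\circ$. Let $\chi:\mathbb R^{d_0}\to[0,1]$ be smooth, equal to one for $|z|\le1/16$ and zero for $|z|\ge1/8$. Let $z^{(l)}$ run through the points of $\omega^{-1}\mathbb Z^{d_0}$ within distance $\varrho$ of $z^\circ$. For signs $\xi_l=\pm1$, put
$$\chi_l(x)=\chi(\omega(z-z^{(l)})),\qquad r_\xi=\omega^{-s}\sum_l\xi_l\chi_l.$$
The bumps have disjoint supports, so $|\nabla^ir_\xi|\le C$ for $0\le i\le s$. For large $n$ they are supported in the cylinder $\Omega$ of all points whose $z$-component lies in the projection of $O$. Since $m_1$ depends only on $z$, it vanishes on $\Omega$.

**Lemma 5.2** *For large $n$, the signs can be chosen so that the following hold.*

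1. *If $j\in J$, $\beta\in\mathcal N_j$ and $T=S(\beta)$ is transversal, then every square integrable function $\phi$ of $P_Tx$ satisfies*
$$|E[r_\xi(X)\phi(X)]|\le C\sqrt{\delta_j}\,\|\phi1_\Omega\|.$$
2. *If $\phi$ depends on fewer than $d_0$ linear combinations of $x$, then $\int_O(r_\xi-\phi)^2\,dx\ge c\rho_n(D)$.*

*Proof.* Fix a transversal $T$ and put $\kappa=D-j$. By (5.1), $\kappa<d_0$. Let $\tilde f=f1_\Omega$, and let $\pi$ denote integration over the fibres of $P_T$. The orthogonal projection in $L_2(\tilde f)$ onto functions of $P_Tx$ is $\Pi h=\pi(h\tilde f)/\pi(\tilde f)$, with $0/0=0$.

Every translate of the $\kappa$-dimensional subspace in the definition of transversality meets the support of $\chi_l$ in a set of diameter at most $C/\omega$. Since $\tilde f$ is bounded and supported in the unit ball, $\pi(\chi_l\tilde f)\le C\omega^{-\kappa}$.

Let $M$ be the Gram matrix of the functions $\Pi\chi_l$ in $L_2(\tilde f)$. Using $\sum_l\chi_l\le1$, we get
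$$\operatorname{tr}M=\int_T\sum_l\pi(\chi_l\tilde f)\,\Pi\chi_l\le C\omega^{-\kappa}.$$
The $\chi_l$ are orthogonal with squared norms at most $C\omega^{-d_0}$, and so $\|M\|_{op}\le C\omega^{-d_0}$.

Take the signs independent and uniform. Since $\omega$ is a positive power of $n$, the Hanson–Wright inequality gives, with high probability,
$$\xi^TM\xi\le C(\omega^{-\kappa}+\omega^{-d_0}\log n)\le C\omega^{-\kappa}.$$
The nets have polynomial size, so one choice of signs works for all the subspaces in question. For that choice, (5.2) gives $\int(\Pi r_\xi)^2\tilde f\le C\omega^{-2s-\kappa}\le C\delta_j$. The first claim follows from the Cauchy–Schwarz inequality.

The second claim holds for all signs. The function $\phi$ is invariant along some unit vector $v\in S_0$. Consider the points $x$ with $|x-x^\circ|\le2\varrho$ and $|z-z^{(l)}|\le1/(16\omega)$ for some $l$. They form a set of volume at least $c$, on which $|r_\xi|=\omega^{-s}$. For each of them, $x+v/(4\omega)$ lies in $O$ and outside the supports of all bumps. Since $\phi$ takes the same value at the two points, the two squared errors sum to at least $\omega^{-2s}/2$. Integration completes the proof. □

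## 5.4 The Lower Bound

**Theorem 5.1** *Let $d_0\ge L+2$ and $D\in\{d_0,\bar D\}$. For every large $n$ there is a $P\in\mathcal P$ with structural dimension exactly $d_0$ such that, with probability at least $1-1/n$,*
$$\widehat d\le\Big\lceil\frac{D-L-1}2\Big\rceil\qquad\text{and}\qquad\|\widehat m-m\|_\tau^2\ge c\rho_n(D).$$
*The subspace $S_0$ and the error law may be prescribed, subject to Assumption 3. If $D=d_0$, the design density may also be prescribed, subject to Assumption 2.*

*Proof.* Take $f$, $m_1$ and $S$ from Lemma 5.1, and the signs from Lemma 5.2. Set
$$m=m_1+r,\qquad r=\eta\,r_\xi,$$
where $\eta>0$ is a small constant. Assumption 1 then holds. The gradients of $m$ on $O$ span $S_0$, and $f>0$ on $O$. Every mean dimension reduction subspace therefore contains $S_0$, so $S_0$ is the central mean subspace. Until $\eta$ is fixed, the constants below do not depend on it.

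We first bound $CV(d)$ from above. Since $m_1$ is almost surely a function of $P_SX$,
$$\|m-m_1\|^2-\|m-m_S\|^2=\|m_S-m_1\|^2.$$
Lemma 3.1 and (3.4) give, with high probability,
$$CV(d)\le\mathbb M_n(m_1)+C\delta_d. \tag{5.3}$$

Now let $j\in J$, $\beta\in\mathcal N_j$ and $q\in\mathcal Q_j$. Put $T=S(\beta)$ and $\Delta=\|m_T-m_1\|$. Then
$$\|m-m_T\|^2-\|m-m_1\|^2=\Delta^2+2E[r(m_1-m_T)].$$
If $T$ is transversal, we use that $r$ is supported in $\Omega$, where $m_1=0$. Lemma 5.2 gives
$$|E[r(m_1-m_T)]|\le C\eta\sqrt{\delta_j}\,\|m_T1_\Omega\|\le C\eta\sqrt{\delta_j}\,\Delta.$$
If $T$ is not transversal, then $\Delta\ge c$ by Lemma 5.1, whereas $\|r\|\to0$. In both cases, for large $n$,
$$\|m-m_T\|^2-\|m-m_1\|^2\ge\tfrac12\Delta^2-C\eta^2\delta_j.$$
The two parts of Lemma 3.1 now imply
$$\mathbb M_n(m_T)-\mathbb M_n(m_1)\ge\tfrac16\|m_T-m_1\|_n^2-C\eta^2\delta_j-C\ell_n.$$
Add the lower bound of Theorem 3.1. The triangle inequality and property 4 of Lemma 5.1 yield
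$$\begin{aligned}CV(\beta,q)-\mathbb M_n(m_1)&\ge c\big(\|\widehat m_{\beta,q}-m_1\|_n^2+q^j/n\big)-C\eta^2\delta_j-C\ell_n\\&\ge(c-C\eta^2)\delta_j-C\ell_n.\end{aligned}$$
With high probability this holds simultaneously for all these $j$, $\beta$ and $q$.

Fix $\eta$ so that $C\eta^2\le c/2$. By (3.2),
$$CV(j)\ge\mathbb M_n(m_1)+c\delta_j\qquad\text{for all }j\in J.$$
Since $\delta_d=o(\delta_j)$, comparison with (5.3) shows that $CV(j)>CV(d)$ for all $j\in J$. Thus $\widehat d\le d$, and $\widehat m$ depends on fewer than $d_0$ linear combinations. On $O$ we have $m=\eta r_\xi$ and $f\ge\tau$. The second part of Lemma 5.2 gives $\|\widehat m-m\|_\tau^2\ge c\rho_n(D)$. □

## 5.5 Recovering the Structural Dimension

The same rates describe how strong the last index must be in order to be found. Let $\operatorname{sep}(P)$ be the infimum of $\|m-\phi\|_\tau^2$ over all functions $\phi$ of fewer than $d_0$ linear combinations of $x$.

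**Corollary 5.1** *Let $\mathcal Q_j=\{q_j\}$ for all $j\ge1$, and let $n$ be large. Each of the following holds with probability at least $1-2/n$.*

1. *The search over all dimensions selects $d_0$ whenever $P\in\mathcal P$ and $\operatorname{sep}(P)>C\delta_{d_0}$.*
2. *If $d_0\ge L+2$, the forward search selects $d_0$ whenever $P\in\mathcal P$ and $\operatorname{sep}(P)>C\rho_n(\bar D)$.*
3. *If $d_0\ge L+2$, the forward search selects a dimension below $d_0$ under some $P\in\mathcal P$ with $\operatorname{sep}(P)\ge c\rho_n(\bar D)$.*

*Proof.* If $\widehat d<d_0$, then $\operatorname{sep}(P)\le\|\widehat m-m\|_\tau^2$. Theorem 4.1 therefore rules out underestimation in the first two statements.

For $j>d_0$, Theorem 3.1, Lemma 3.1 and (3.2) give $CV(j)\ge\mathbb M_n(m)+c\delta_j$. By (3.4), $CV(d_0)\le\mathbb M_n(m)+C\delta_{d_0}$, which is smaller. Hence $\widehat d\le d_0$.

The third statement follows from Theorem 5.1 and the second part of Lemma 5.2. □

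# Conclusion and Discussion

We determined the exact worst-case rate of the forward search for the structural dimension. The exponent in (1.2) is a product of two nonparametric exponents. The factor $\gamma_j$ is the price of fitting $j$ indices, and the factor $\gamma_{D-j}$ measures how much error can stay hidden in the $D-j$ directions that such a fit averages out. With dependent predictors, the best subspace of a dimension below $d_0$ need not lie in the central mean subspace. This is why $D$ can be almost twice $d_0$.

The practical remedy is to minimize the criterion over all dimensions. That attains the minimax rate, and no fit needs more than $O(n)$ basis functions. Looking ahead by a fixed $L$ attains it only up to $d_0=L+1$.

Our results are worst-case statements. The least favourable regression functions depend on $n$, as they must with prescribed knots by Corollary 5.1. When $\bar D>d_0$, the design that attains $\rho_n(\bar D)$ also depends on $n$ and has disconnected support. For a given design that violates Condition (I), we have only shown that the worst-case rate lies between $\rho_n(d_0)$ and $\rho_n(\bar D)$. The upper bounds concern the region $\{f\ge\tau\}$, while the lower bounds also hold for the full $L_2(P)$ error. Finally, as in Razawy (2022), all axes carry the same number of knots. We have not treated a separate smoothing parameter for each index, as in the kernel method of Huang and Chiang (2017), where the exponent may be different.
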